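\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}

\title{\LARGE \bf A short proof of limit cycle convergence for
finite--control--set MPC\\ with an admissible terminal step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by a theorem of Xu, Damsma and Lazar, this paper revisits the
convergence of model predictive control (MPC) to a limit cycle for linear
systems with a finite control set (FCS). We assume positive definite weights,
a Lyapunov inequality for the terminal weight, and feasibility at all times.
Like the original proof, we also assume that each optimal plan can be continued
by one reference input within the state constraints, which is automatic when
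there are none. By measuring all costs from time zero, we reduce the proof to
one chain of two inequalities. The comparison behind it is classical, but no
cost difference identity, telescoping sum or Lyapunov theorem is needed. The
continuation assumption is absent from the original statement. We show that it
cannot be dropped: under the other assumptions, the closed loop converges
exactly when it holds from some time on.
\end{abstract}

\section{INTRODUCTION}

In power electronics, finite--control--set MPC (FCS--MPC) selects the switch
positions of a converter directly. Finitely many inputs cannot in general hold
the state at a prescribed point, so the natural steady state is periodic. In
\cite{EDD}, such limit cycles are designed and stabilized for switched affine
systems. In \cite{XDL}, Xu, Damsma and Lazar let FCS--MPC track a limit cycle
of a stable linear system. Their main result, \cite[Theorem~III.1]{XDL}, gives
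convergence when the terminal weight satisfies a Lyapunov inequality. In
\cite{XL}, the design is extended to switched affine systems, with terminal
sets that ensure recursive feasibility.

Both convergence proofs follow the standard MPC argument \cite{MRRS,RMD}, which
shows that the optimal cost decreases from one sampling instant to the next.
Terminal weights obtained from the open--loop Lyapunov equation appear in
\cite{RM} and, for finite input sets, in \cite{QGD}. In \cite{RR}, the standard
theory is shown to cover discrete actuators. Recently, \cite{KMST} gave a
compact account of the descent argument and characterized when descent holds
from every admissible plan.

Another relevant direction is the analysis of rollout algorithms
\cite{BTW,B20}, whose connection with MPC is explained in \cite{B05}. There,
one follows the cost of a whole trajectory, consisting of the decisions already
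taken and a planned completion.

In this paper we borrow that viewpoint to shorten the proof of
\cite[Theorem~III.1]{XDL}. Appending a reference input to the trajectory cannot
raise its cost, and neither can re--optimizing. Hence the accumulated tracking
error is finite. The proof uses only assumptions that the original proof uses,
and it relies on no outside result. One of these assumptions, admissibility of
the appended step, occurs in the proof in \cite{XDL} but not in the statement.
We show that the statement is false without it, and that our result covers
every closed--loop trajectory for which the statement is true.

\section{PRELIMINARIES}

We write $\|z\|_M^2=z^\top Mz$, and $\lambda_{\min}(M)$ for the least
eigenvalue of a symmetric matrix $M$. Parentheses denote concatenation of input
sequences. The plant is
\begin{equation}\label{eq:sys}
x(k+1)=Ax(k)+Bu(k),
\end{equation}
with $x(k)\in\mathbb{R}^n$ and $u(k)\in\mathbb{U}:=\{0,1\}^m$. A \emph{limit
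cycle} is a periodic solution $(\bar x(k),\bar u(k))_{k\ge0}$ of \eqref{eq:sys}
with $\bar u(k)\in\mathbb{U}$. We fix any such cycle, for instance the optimal
one of \cite{XDL}, and set $e(k):=x(k)-\bar x(k)$.

\subsection{FCS--MPC for limit cycle tracking}

The stage cost at time $t$ is
\begin{equation}
l_t(x,u):=\|x-\bar x(t)\|_Q^2+\|u-\bar u(t)\|_R^2 .
\end{equation}
A sequence $U=(u_{0|k},\ldots,u_{T-1|k})\in\mathbb{U}^T$ of any length $T$,
applied from time $k$, generates the states $x_{0|k}=x(k)$ and
$x_{i+1|k}=Ax_{i|k}+Bu_{i|k}$. Its cost is
\begin{equation}\label{eq:cost}
J_k(U):=\sum_{i=0}^{T-1}l_{k+i}(x_{i|k},u_{i|k})
+\|x_{T|k}-\bar x(k+T)\|_P^2 .
\end{equation}
Given a horizon $N\ge1$ and an arbitrary set
$\mathbb{X}\subseteq\mathbb{R}^n$, the controller of \cite{XDL} solves
\begin{equation}\label{eq:mpc}
\min_{U\in\mathbb{U}^N}J_k(U)\quad\text{s.t.}\quad
x_{i|k}\in\mathbb{X},\quad i=1,\ldots,N.
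\end{equation}
It picks any minimizer $U_k^*$, whose states we denote by $x^*_{i|k}$, and
applies the first entry of $U_k^*$ as $u(k)$. Since $\mathbb{U}^N$ is finite, a
minimizer exists whenever \eqref{eq:mpc} is feasible.

\subsection{Problem formulation}

The goal is to prove that $e(k)\to0$ and $u(k)-\bar u(k)\to0$. The statement of
\cite[Theorem~III.1]{XDL} assumes that \eqref{eq:mpc} is always feasible, that
$A$ is Schur stable, and that $P\succ0$ satisfies $Q+A^\top PA-P\prec0$. Its
proof explicitly invokes two more assumptions. One is $Q,R\succ0$. The other is
that the \emph{terminal step is admissible}:
\begin{equation}\label{eq:adm}
Ax^*_{N|k}+B\bar u(k+N)\in\mathbb{X}.
\end{equation}
If $\mathbb{X}=\mathbb{R}^n$, then feasibility and \eqref{eq:adm} are both
automatic.

\section{Main results}

\subsection{Convergence analysis}

The following is the theorem of \cite{XDL} with all its assumptions displayed.
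The matrix inequality need not be strict. It implies that $A$ is Schur stable,
so this is not assumed separately.

\begin{theorem}\label{thm:main}
Let $P,Q,R\succ0$ satisfy
\begin{equation}\label{eq:lmi}
Q+A^\top PA-P\preceq0 .
\end{equation}
Suppose that \eqref{eq:mpc} is feasible and \eqref{eq:adm} holds at every
$k\ge0$. Then
\begin{equation}\label{eq:sum}
\sum_{t=0}^{\infty}l_t(x(t),u(t))\le J_0(U_0^*).
\end{equation}
In particular, $e(k)\to0$ and $u(k)-\bar u(k)\to0$.
\end{theorem}

\begin{proof}
Join the past inputs to the current plan, and then append one reference input:
\[
W_k:=(u(0),\ldots,u(k-1),U_k^*),\quad W_k^+:=(W_k,\bar u(k+N)).
\]
We claim that
\begin{equation}\label{eq:chain}
J_0(W_{k+1})\le J_0(W_k^+)\le J_0(W_k).
\end{equation}

Both $W_{k+1}$ and $W_k^+$ have the form $(u(0),\ldots,u(k),U)$ with $U$
feasible at time $k+1$. For $W_k^+$ this holds because its last $N$ states are
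$x^*_{i|k}$, $2\le i\le N$, and the state in \eqref{eq:adm}. On sequences of
this form $J_0$ equals $J_{k+1}(U)$ plus a constant, so the first inequality is
the optimality of $U_{k+1}^*$.

The appended input has no input cost and takes the final error
$z=x^*_{N|k}-\bar x(k+N)$ to $Az$. It therefore changes $J_0$ by
$z^\top(Q+A^\top PA-P)z\le0$, which is the second inequality.

All terms of $J_0(W_k)$ are nonnegative, so for every $k$,
\[
\sum_{t=0}^{k}l_t(x(t),u(t))\le J_0(W_k)\le J_0(W_0)=J_0(U_0^*).
\]
This proves \eqref{eq:sum}. The terms of the series tend to zero, and
$Q,R\succ0$ gives the two limits.
\end{proof}

The proof in \cite{XDL} compares costs over two different time windows. It
re--indexes the predictions and the reference, derives a five--term cost
identity, deduces that the optimal cost decreases, and then argues that this
cost tends to zero. The proof of \cite[Theorem~9]{XL}, which also yields
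Lyapunov stability, adds comparison function bounds and a time--varying
Lyapunov theorem. The shortest earlier route that we know establishes the
descent inequality and sums it, as in \cite[Theorem~3(b)]{KMST}. The descent
inequality itself comes from the cost identity or from an induction on the
horizon \cite[Proposition~2.18]{RMD}.

In \eqref{eq:chain}, no stage ever leaves the cost. There is thus no departing
term to track and nothing to telescope, and the series to be bounded is already
part of $J_0(W_k)$. The saving lies in these steps, and we claim no new
stability mechanism. The last $N$ entries of $W_k^+$ are the usual shifted
plan, and the inequality between the two ends of \eqref{eq:chain} is equivalent
to classical descent.

Because the inputs are binary, \eqref{eq:sum} gives more than convergence.

\begin{corollary}\label{cor:lock}
Under the assumptions of Theorem~\ref{thm:main}, $u(k)\ne\bar u(k)$ for at most
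$J_0(U_0^*)/\lambda_{\min}(R)$ values of $k$. Hence there is a $K$ such that
$u(k)=\bar u(k)$ and $e(k)=A^{k-K}e(K)$ for all $k\ge K$.
\end{corollary}

\begin{proof}
Distinct binary vectors are at Euclidean distance at least one, so each
mismatch adds at least $\lambda_{\min}(R)$ to the sum in \eqref{eq:sum}. After
the last mismatch, $e(k+1)=Ae(k)$.
\end{proof}

\subsection{The role of the state constraints}

This subsection is not needed for Theorem~\ref{thm:main}. It shows that nothing
is lost by stating \eqref{eq:adm} as an assumption. First, feasibility alone is
not enough, even if $\mathbb{X}$ is convex and contains the cycle in its
interior.

\begin{example}\label{ex:counter}
Take
\[
x(k+1)=-\tfrac12x(k)+6u(k),\qquad \mathbb{X}=[-1,5],
\]
with $Q=R=1$ and $P=2$. Then $A$ is Schur stable and
$Q+A^\top PA-P=-\tfrac12$. The cycle $\bar x\equiv0$, $\bar u\equiv0$ is
optimal for the output $y=x$ and the reference $0$. From the state $4$, the
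input $0$ leads to $-2\notin\mathbb{X}$, while the input $1$ leads back to $4$.
Let $x(0)=4$. For every $N$ and at every time, \eqref{eq:mpc} has exactly one
feasible sequence, namely $(1,\ldots,1)$. The problem is always feasible, yet
$e(k)=4$ for all $k$.
\end{example}

Second, every convergent trajectory satisfies \eqref{eq:adm} eventually.

\begin{proposition}\label{prop:iff}
Let $P,Q,R\succ0$ satisfy \eqref{eq:lmi}, and let \eqref{eq:mpc} be feasible at
every $k\ge0$. The following are equivalent:
\begin{enumerate}
\item[(a)] condition \eqref{eq:adm} holds for all sufficiently large $k$;
\item[(b)] $e(k)\to0$ and $u(k)-\bar u(k)\to0$;
\item[(c)] $e(k)\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
If \eqref{eq:adm} holds for $k\ge k_0$, take $k_0$ as the origin of time. This
only changes the initial state and the phase of the cycle, so
Theorem~\ref{thm:main} gives (b). Clearly (b) implies (c).

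Assume (c). The vector $B(u(k)-\bar u(k))=e(k+1)-Ae(k)$ tends to zero and takes
finitely many values, so it vanishes for all large $k$. For such $k$, the plan
$\bar U_k:=(\bar u(k),\ldots,\bar u(k+N-1))$ predicts the actual states
$x(k+1),\ldots,x(k+N)$. It is feasible, because
$x(t+1)=x^*_{1|t}\in\mathbb{X}$ for every $t\ge0$. Moreover,
\[
J_k(\bar U_k)=\sum_{i=0}^{N-1}\|e(k+i)\|_Q^2+\|e(k+N)\|_P^2\to0,
\]
whereas every other plan costs at least $\lambda_{\min}(R)$. Thus
$U_k^*=\bar U_k$ for all large $k$, and then
\[
Ax^*_{N|k}+B\bar u(k+N)=x(k+N+1)\in\mathbb{X}.
\]
This is (a).
\end{proof}

\section{APPLICATION TO POWER AMPLIFIERS}

The amplifier controller in \cite{XDL} uses $\mathbb{X}=\mathbb{R}^5$, a
diagonal $Q\succ0$, $R=0.05\,I$, and a cycle of period six. Let $P\succ0$ be
any solution of \eqref{eq:lmi}. Since there are no state constraints,
Theorem~\ref{thm:main} applies for every initial state and every $N\ge1$. By
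Corollary~\ref{cor:lock}, the switches depart from the designed pattern at no
more than $20\,J_0(U_0^*)$ sampling instants. This bounds the number of
departures, not the time of the last one. Since $e(k)\to0$, the peak--to--peak
output current over six consecutive samples tends to that of the cycle,
reported in \cite{XDL} as $2.6153$~mA. For the nominal model with such a $P$,
the horizon therefore has no effect on the limiting ripple.

\section{CONCLUSIONS}

Measuring the cost from time zero reduces the convergence proof for limit cycle
tracking FCS--MPC to one use of optimality and one use of the Lyapunov
inequality. Given positive definite weights that satisfy this inequality, and
feasibility at all times, the closed loop converges exactly when the terminal
step is eventually admissible. In that case the input coincides with the
periodic reference after finitely many steps.

\begin{thebibliography}{99}

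\bibitem{EDD}
L.~N. Egidio, H.~R. Daiha, and G.~S. Deaecto, ``Global asymptotic stability of
limit cycle and $H_2/H_\infty$ performance of discrete-time switched affine
systems,'' \emph{Automatica}, vol.~116, 2020.

\bibitem{XDL}
D.~Xu, S.~Damsma, and M.~Lazar, ``On the steady-state behavior of
finite-control-set MPC with an application to high-precision power
amplifiers,'' arXiv:2205.15668, 2022.

\bibitem{XL}
D.~Xu and M.~Lazar, ``Finite control set model predictive control with limit
cycle stability guarantees,'' arXiv:2407.07615, 2024.

\bibitem{MRRS}
D.~Q. Mayne, J.~B. Rawlings, C.~V. Rao, and P.~O.~M. Scokaert, ``Constrained
model predictive control: Stability and optimality,'' \emph{Automatica},
vol.~36, no.~6, pp.~789--814, 2000.

\bibitem{RMD}
J.~B. Rawlings, D.~Q. Mayne, and M.~M. Diehl, \emph{Model Predictive Control:
Theory, Computation, and Design}, 2nd~ed. Nob Hill Publishing, 2020.

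\bibitem{RM}
J.~B. Rawlings and K.~R. Muske, ``The stability of constrained receding horizon
control,'' \emph{IEEE Trans. Automatic Control}, vol.~38, no.~10,
pp.~1512--1516, 1993.

\bibitem{QGD}
D.~E. Quevedo, G.~C. Goodwin, and J.~A. De~Don\'a, ``Finite constraint set
receding horizon quadratic control,'' \emph{Int. J. Robust and Nonlinear
Control}, vol.~14, no.~4, pp.~355--377, 2004.

\bibitem{RR}
J.~B. Rawlings and M.~J. Risbeck, ``Model predictive control with discrete
actuators: Theory and application,'' \emph{Automatica}, vol.~78, pp.~258--265,
2017.

\bibitem{KMST}
A.~Bahari Kordabad, R.~Majumdar, S.~Soudjani, and A.~Taheri, ``Rethinking
terminal conditions in model predictive control with Lean verification,''
arXiv:2612.39465, 2026.

\bibitem{BTW}
D.~P. Bertsekas, J.~N. Tsitsiklis, and C.~Wu, ``Rollout algorithms for
combinatorial optimization,'' \emph{J. Heuristics}, vol.~3, pp.~245--262, 1997.

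\bibitem{B20}
D.~P. Bertsekas, ``Constrained multiagent rollout and multidimensional
assignment with the auction algorithm,'' arXiv:2002.07407, 2020.

\bibitem{B05}
D.~P. Bertsekas, ``Dynamic programming and suboptimal control: A survey from
ADP to MPC,'' \emph{European J. Control}, vol.~11, no.~4--5, pp.~310--334,
2005.

\end{thebibliography}
\end{document}
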